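# A Short Proof that Dynamic Backtracking Terminates and Is Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic backtracking forgets some of what it learns, so it is not obvious that it stops. We prove that it stops on every finite constraint-satisfaction problem by examining a single assignment, the leftmost one withdrawn during a stretch of the search. No measure of progress is needed. Under Ginsberg's assumptions on the elimination mechanism, we recover the termination, completeness and space guarantees of his theorem, the last with one explanation stored per value. The theorem also says, informally, that dynamic backtracking can be expected to beat backjumping when goals are randomly placed. We prove the local saving behind this clause, but show that the clause is false as a statement about expected total node counts with one uniformly random solution.

## 1. Introduction

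Picture someone coloring a map and writing her choices from left to right on a strip of paper. When she reaches a country that cannot be colored, she finds the choices responsible and crosses out the rightmost of them. In the margin she notes that this choice is forbidden for as long as the other culprits stand. She rubs out any note that relied on the choice just crossed out, leaves the rest of the strip alone, and goes on writing at its right end.

This is dynamic backtracking (Ginsberg, 1993). Rubbing out notes keeps the margin small, but it raises a worry. Might she return to a list of choices that she has already abandoned?

Suppose that she did, and consider the leftmost choice on that list to have been crossed out in the meantime. The note forbidding it relied only on choices further left, and none of those has been touched. The note is therefore still in the margin, and she cannot have made that choice again. So no abandoned list comes back, and there are only finitely many lists.

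In this paper we show that the preceding paragraph can replace the difficult part of the proof of Ginsberg's Theorem 4.2. That theorem makes three mathematical assertions: the algorithm terminates, is complete, and obeys a polynomial space bound. We prove all three, for both of his versions of the algorithm and for arbitrary choices of variables and values.

A fourth clause says that the algorithm can be expected to expand fewer nodes than backjumping if goal nodes are randomly distributed. No probability model accompanies it, and we do not prove it. We prove the local statement that the original argument supports, and refute the global one for a uniformly distributed goal.

Section 2 fixes notation, and Section 3 gives the algorithm and the theorem. Section 4 takes up the comparison with backjumping, and Section 5 contains the counterexample. Section 6 relates our argument to earlier ones. The proofs are collected in the appendix.

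## 2. Preliminaries

The setting is that of Ginsberg (1993).

**Definition 2.1** *A* constraint-satisfaction problem, *or CSP, consists of a finite set $I$ of variables, a finite set $V_i$ of values for each $i\in I$, and a set of constraints. Each constraint lists the permitted combinations of values for some nonempty set of variables. A* solution *gives a value to every variable and satisfies every constraint.*

We write $n=|I|$ and $d=\max_i |V_i|$.

**Definition 2.2** *A* partial solution *$P$ is a list of* entries *$(i,v)$, with $v\in V_i$, in which no variable occurs twice. The set of its variables is $\overline P$.*

**Definition 2.3** *An* explanation *for a variable $i$ is a pair $(v,S)$ with $v\in V_i$ and $S\subseteq I$. It* eliminates *$v$ and* mentions *the variables in $S$. It is* valid *for $P$ if $S\subseteq\overline P$ and no solution both agrees with $P$ on $S$ and gives $i$ the value $v$.*

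The search consults the constraints through an *elimination mechanism* $\epsilon$. Given $P$ and $i\notin\overline P$, this returns a set $\epsilon(P,i)$ of explanations for $i$. We assume throughout that it has three properties:

1. It is *correct*. If $\epsilon(P,i)$ does not eliminate $v$, then $P$ together with $(i,v)$ satisfies every constraint that involves $i$ and has all its variables in $\overline P\cup\{i\}$.
2. It is *complete*. Every member of $\epsilon(P,i)$ is valid for $P$.
3. It is *concise*. No two members of $\epsilon(P,i)$ eliminate the same value.

These follow from Ginsberg's assumptions of the same names, and only the second needs comment. For $(v,S)\in\epsilon(P,i)$, he requires that $S$ meet $\overline P-\overline Q$ whenever $Q\subseteq P$ extends to a solution giving $i$ the value $v$. Taking $Q$ to be the restriction of $P$ to $S$ yields our form.

## 3. Dynamic backtracking

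The algorithm maintains a partial solution $P$ and, for each variable $i$, a set $E_i$ of stored explanations.

**Algorithm 3.1 (Dynamic backtracking)** *For a CSP with elimination mechanism $\epsilon$:*

1. *Start with $P$ and every $E_i$ empty.*
2. *If $\overline P=I$, return $P$. Otherwise pick any $i\notin\overline P$. Add to $E_i$ the members of $\epsilon(P,i)$ whose values $E_i$ does not yet eliminate.*
3. *If some $v\in V_i$ is not eliminated by $E_i$, pick any such $v$, append $(i,v)$ to the right end of $P$, and go to step 2.*
4. *Otherwise let $E$ be the set of variables mentioned in $E_i$. If $E$ is empty, return failure.*
5. *Let $(j,w)$ be the rightmost entry of $P$ with $j\in E$. Delete it, erase every stored explanation that mentions $j$, add $(w,E-\{j\})$ to $E_j$, and go to step 2.*

An execution of step 5 is a *backtrack from* the list that $P$ held just before the deletion. Each assignment in step 3 *expands a node*.

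This is Ginsberg's Algorithm 4.3. His Algorithm 4.1 is the case in which step 2 picks $j$ after every backtrack, and we call that the *immediate* version.

We have made two conventions explicit. First, the erasure in step 5 reaches unassigned variables, as it does in Ginsberg's worked example. Second, step 2 does not store a second explanation for a value already eliminated, as his space analysis assumes. The second convention matters only for space. Our proofs of termination and completeness are unchanged if step 2 adds all of $\epsilon(P,i)$.

We need one routine invariant.

**Lemma 3.2** *After every step, each stored explanation is valid for $P$. Whenever step 4 is reached, $E\subseteq\overline P$ and no solution agrees with $P$ on $E$.*

The argument of the introduction then gives:

**Lemma 3.3** *After a backtrack from $P$, no later partial solution contains all the entries of $P$.*

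**Theorem 3.4** *On a finite CSP with a correct, complete and concise elimination mechanism, Algorithm 3.1 terminates, however its choices are made. It returns a solution if there is one and failure otherwise. It uses $O(n^2d)$ space.*

As in the original, a variable name or a value occupies one unit of space, and we do not charge for the input or for the internal workings of $\epsilon$ and the choice rules. Ginsberg writes the bound as $o(i^2v)$.

## 4. Backjumping

Backjumping (Gaschnig, 1979), in the form of Ginsberg's Algorithm 3.3, differs from Algorithm 3.1 in two places. Step 2 overwrites $E_i$ with $\epsilon(P,i)$. Step 5 deletes $(j,w)$ *and every entry to its right*, adds $(w,E-\{j\})$ to $E_j$, and resumes at step 3 with $i=j$.

Ginsberg's reason for preferring dynamic backtracking is that the entries it keeps have a fair chance of being right, in which case they need not be found again. This much can be made precise.

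**Proposition 4.1** *Suppose that Algorithm 3.1 backtracks from the list $Q,(j,w),R$, leaving the list $Q,R$.*

*(a) If $Q,R$ extends to a solution, none of its entries is ever deleted, so no further node is spent on the variables of $R$. Backjumping, after the same backtrack, must spend at least $|R|$ nodes on them before returning a solution.*

*(b) Let the CSP be random, and condition on the run so far and on $Q$ extending to a solution. Suppose that every solution extending $Q$ agrees with one of $s$ fixed assignments $R_1=R,R_2,\dots,R_s$ to $\overline R$, and that the lists $Q,R_k$ are equally likely to extend to a solution. Then the hypothesis of (a) holds with probability at least $1/s$.*

The proposition describes the gain when the retained entries are right. Like the original argument, it is silent about the loss when they are wrong.

## 5. An example

The loss can outweigh the gain. Take variables $x,y,z$ with $V_x=V_z=\{0,1\}$ and $V_y=\{1,\dots,d\}$, where $d\ge2$. Choose $(a,b,c)$ uniformly from $V_x\times V_y\times V_z$ and impose two constraints:

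| variables | constraint |
|---|---|
| $x,y$ | if $x=a$, then $y=b$ |
| $x,z$ | $x=a$ and $z=c$ |

The only solution is $(a,b,c)$, so the goal is uniformly distributed over the search space.

Let $\epsilon$ eliminate a value exactly when it violates a constraint shared with an assigned variable, mentioning just the first such variable. Both algorithms take the least available value. Both turn to the backtrack variable after a backtrack, and otherwise pick the first unassigned variable in the order $x,y,z$.

**Proposition 5.1** *On this random CSP, with these rules, backjumping expands $4$ nodes on average. The immediate version of dynamic backtracking expands $3+(d+1)/4$.*

Dynamic backtracking is thus worse for every $d\ge4$, by a factor that grows without bound. The immediate version is the one for which Ginsberg states his theorem, and its runs are also runs of his more liberal version. A uniformly placed goal therefore does not guarantee an advantage in expected nodes.

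It was already known that retaining assignments can hurt. Ginsberg reports such cases in his experiments, and Baker (1994) shows that the damage can be exponential. The example serves to show, by an exact count, that a uniformly random goal does not remove the difficulty.

## 6. Summary

### 6.1 Why it works

Termination rests on two features of the algorithm. New entries go at the right end of the list, and a deleted entry cannot return until some entry that stood to its left has been deleted. The meaning of the explanations plays no part.

The original proof, for which Ginsberg acknowledges McAllester's help, shows that the search makes progress at every backtrack. It attaches a context to each explanation, weakens the explanation using that context, and conjoins the results. It then shows that the logical consequences of this conjunction keep growing. A further lemma about contexts is needed to recover what each erasure loses.

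McAllester (1993), Ginsberg and McAllester (1994) and Bliek (1998) treat more flexible algorithms, which we do not cover. As I recall it, that line of work also tracks progress, notably by comparing numbers of remaining values lexicographically along an order of the variables.

Any such measure has to be defined, and then checked against both the erasure of explanations and the reordering of variables. Lemma 3.3 avoids all three tasks. It uses the order of just one list, and it follows just one explanation, chosen so that no erasure can reach it.

Looking at the most senior thing that changes is an old idea. I recall inductions of this kind for asynchronous backtracking under fixed priorities (Yokoo, Durfee, Ishida, & Kuwabara, 1998) and for a reordering variant of dynamic backtracking (Zivan, Shapen, Zazone, & Meisels, 2006). Gershman, Meisels and Zivan (2009) exclude repeated partial assignments in a distributed search by considering the highest-priority agent to repeat one. In satisfiability, the idea underlies the lexicographic ordering of trails (Nieuwenhuis, Oliveras, & Tinelli, 2006). Coutelier, Hader and Kovács (2026) argue from the related fact that a flipped literal persists until another is flipped at a lower level.

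What we add is the observation that, for dynamic backtracking, a single extremal choice suffices, with neither a measure nor an induction on the variables. Our arguments for validity and space, and the $1/s$ estimate, are Ginsberg's with the details supplied.

### 6.2 Future work

When the backtrack variable need not be the rightmost culprit, an explanation may rely on entries to the right of the one it forbids, and our proof no longer applies. It would be useful to have an equally direct argument for the partial-order methods. It would also be useful to find natural random models in which the saving of Proposition 4.1 provably exceeds the loss seen in Section 5.

## A. Proofs

**Lemma 3.2** *After every step, each stored explanation is valid for $P$. Whenever step 4 is reached, $E\subseteq\overline P$ and no solution agrees with $P$ on $E$.*

**Proof.** The second assertion follows from the first. At step 4, every $v\in V_i$ has a valid explanation $(v,S)$ with $S\subseteq E\subseteq\overline P$, so a solution agreeing with $P$ on $E$ could give no value to $i$.

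The first assertion holds initially, and each step preserves it. Explanations added in step 2 are valid because $\epsilon$ is complete. The one added in step 5 is valid by the second assertion, applied at the preceding step 4. A valid explanation stays valid until the entry of a variable it mentions is deleted, and then it is erased. □

**Lemma 3.3** *After a backtrack from $P$, no later partial solution contains all the entries of $P$.*

**Proof.** Consider the period from this backtrack, inclusive, to any later moment. At least one entry of $P$ is deleted during the period. Let $(j,w)$ be the leftmost such entry of $P$, and let $Q$ be the part of $P$ to its left. No entry of $Q$ is deleted during the period.

New entries go at the right end, so when $(j,w)$ is first deleted in the period, the entries to its left are exactly those of $Q$. Since $E$ consists of assigned variables and $j$ is the rightmost of them, the explanation $(w,E-\{j\})$ then stored mentions only variables of $Q$. It therefore survives to the end of the period, and prevents step 3 from restoring $(j,w)$. □

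**Theorem 3.4** *On a finite CSP with a correct, complete and concise elimination mechanism, Algorithm 3.1 terminates, however its choices are made. It returns a solution if there is one and failure otherwise. It uses $O(n^2d)$ space.*

**Proof.**

**Space** No value ever has two stored explanations. Step 2 preserves this because $\epsilon$ is concise. Step 5 preserves it because $w$ was not eliminated when $(j,w)$ was appended, and nothing is added to $E_j$ while $j$ is assigned. We thus store $P$ and at most $nd$ explanations, each of size $O(n)$.

**Completeness** If failure is returned, then $E$ is empty, and Lemma 3.2 says that there is no solution. If $P$ is returned, take any constraint, and let $(i,v)$ be the rightmost entry for one of its variables. When this entry was last appended, the constraint's other variables already had their final values. The preceding call to $\epsilon$ did not eliminate $v$, so the constraint is satisfied because $\epsilon$ is correct.

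**Termination** There are finitely many partial solutions, and by Lemma 3.3 the algorithm backtracks from each at most once. Every other pass through the loop either halts or lengthens $P$, and $P$ can be lengthened at most $n$ times in succession. □

**Proposition 4.1** *Retained entries that extend to a solution are never deleted. Under the stated symmetry and conditioning, they so extend with probability at least $1/s$.*

**Proof.** (a) Consider the first later backtrack to delete an entry of $Q,R$. Just before it, $Q,R$ is still a prefix of the partial solution. This prefix contains the rightmost variable of $E$, and hence all of $E$. A solution extending $Q,R$ then contradicts Lemma 3.2. Backjumping, on the other hand, deletes all of $R$ and must assign each of its variables again.

(b) The $s$ events "$Q,R_k$ extends to a solution" are equally probable, and at least one of them occurs. □

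**Proposition 5.1** *On the random CSP of Section 5, with the rules given there, backjumping expands $4$ nodes on average. The immediate version of dynamic backtracking expands $3+(d+1)/4$.*

**Proof.** If $a=0$, both algorithms assign $x=0$, $y=b$ and $z=c$, expanding three nodes.

If $a=1$, both assign $x=0$ and $y=1$, and then reach a dead end at $z$ with $E=\{x\}$. Both delete $(x,0)$ and store $(0,\emptyset)$ in $E_x$. Backjumping also deletes $(y,1)$. It then assigns $x=1$, $y=b$ and $z=c$, for five nodes in all.

Dynamic backtracking keeps $y=1$ and turns to $x$. Whenever $y$ has a value $u\ne b$, the value $1$ for $x$ is eliminated because of $y$, giving a dead end with $E=\{y\}$. The algorithm deletes $(y,u)$, erases the explanation against $x=1$, and stores $(u,\emptyset)$ in $E_y$. As no variable is now assigned, it gives $y$ the value $u+1$ and turns to $x$ again. Thus $y$ takes the values $1,\dots,b$, after which $x=1$ and $z=c$ are assigned. Counting the initial $x=0$, this makes $b+3$ nodes.

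The two values of $a$ are equally likely, and $b$ is independent of $a$ with mean $(d+1)/2$. The averages are therefore

$$\frac{3+5}{2}=4\qquad\text{and}\qquad\frac12\left(3+\frac{d+1}{2}+3\right)=3+\frac{d+1}{4}.\qquad\square$$
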